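# Permutation-Based SGD: What Lies Between Random and Exponential?

Claude

*Autonomous unpublished manuscript*

## Abstract

With a constant step size, the best ordering of the data can make SGD converge exponentially on one strongly convex finite sum, and be no better than a random ordering on another. Which other rates can the best ordering have? We first show that there is a gap. For every sum with Lipschitz Hessians, run with small steps for $K$ epochs, the optimal squared error is either $\widetilde\Theta(K^{-2})$ or $\widetilde O(K^{-4})$. An explicit convex set determines which case holds, and therefore whether random reshuffling is optimal on that instance. We then show that there is no second gap. Quadratics attain $\widetilde\Theta(K^{-r})$ for every real $r\ge4$, and $e^{-\Theta(\varphi(K))}$ for every regular $\varphi$ between $\log K$ and $K$. Finally, when steps up to $1/L$ are allowed, it is undecidable whether random permutations are optimal for a given quadratic sum.

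## 1 Introduction

We consider the finite sum problem
$$\min_{\mathbf x\in\mathbb R^d}F(\mathbf x):=\frac1n\sum_{i=1}^nf_i(\mathbf x).$$
In epoch $k$, permutation-based SGD picks a permutation $\sigma^k$ of $[n]$ and performs the updates
$$\mathbf x^k_i=\mathbf x^k_{i-1}-\alpha\nabla f_{\sigma^k_i}(\mathbf x^k_{i-1})\quad(i=1,\dots,n),\qquad \mathbf x_0^{k+1}=\mathbf x_n^k .$$

Rajput, Lee and Papailiopoulos (2022) asked whether random permutations are optimal, and found two extremes. On one-dimensional sums with Lipschitz Hessians, suitable permutations converge exponentially. On certain quadratics in higher dimensions, every ordering has squared error $\Omega(K^{-2})$ for fixed $n$, which random orderings match up to logarithms.

We ask what lies between these extremes. *If we fix an instance and choose both the constant step size and the permutations optimally, which convergence rates can occur?*

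One might expect a short list. For quadratics, an epoch is an affine map whose coefficients are polynomials in $\alpha$. This suggests that the bias either vanishes or has some integer order in $\alpha$. That guess is right between orders one and two, and wrong everywhere after that.

| Optimal distance to the minimizer | Does it occur? | Reference |
|---|---|---|
| $\Theta(\ell_K)$ | Yes; characterized by $\delta>0$ for small steps | Rajput et al. (2022); Theorem 1 |
| Strictly between $\ell_K$ and $\ell_K^2$ | Never | Theorem 1 |
| $\Theta(\ell_K^p)$, any real $p\ge2$ | Yes, with $n=3$, $d=2$ | Theorem 2 |
| $e^{-\Theta(\log^2K)}$, $e^{-\Theta(\sqrt K)}$, $e^{-\Theta(K/\log K)}$, … | Yes, all with the same Hessians | Theorem 3 |
| $e^{-\Omega(K)}$ | Yes | Rajput et al. (2022) |

*Table 1: Rates of optimally ordered SGD on strongly convex quadratics, with $\ell_K=(\log K)/K$. The quantity $\delta$ is defined in Section 4. Squared errors have twice the exponents.*

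**Our Contributions:** We characterize the instances on which random permutations are optimal at small step sizes. On every other instance, the best ordering at least squares the worst-case error bound (Theorem 1).

Every larger real exponent occurs (Theorem 2). The set of possible polynomial exponents of the distance is therefore exactly $\{1\}\cup[2,\infty)$.

Every regular rate between polynomial and exponential also occurs, within a single two-parameter family of quadratics (Theorem 3). In particular, converging faster than every power of $K$ does not imply converging exponentially.

Finally, once the step $1/L$ is allowed, no algorithm can tell the two extremes apart (Theorem 4).

We study the dependence on $K$ for a fixed instance, and do not track $n$ or the condition number.

**Notation:** Vectors and matrices are bold. The constants $c,C>0$ may change from line to line. They may depend on the instance, but not on $\alpha$, $K$ or the permutations. We write $a\asymp b$ for $a=\Theta(b)$, and $z=1-\alpha$ throughout.

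## 2 Related Work

The rates of random reshuffling on strongly convex sums are well understood; see Gürbüzbalaban et al. (2021), Safran and Shamir (2020) and, for Lipschitz Hessians, Li (2026).

For designed permutations, the closest work is Rajput et al. (2022). We use two of their ideas. One is to construct the permutations backwards from the minimizer and let contraction remove the initialization. The other is their two-component lower bound, one coordinate of which is our precedence register. Lu et al. (2022) obtained squared error $\widetilde O(1/n^2K^2)$, up to a herding constant, by balancing gradients. Cha et al. (2023) proved a worst-case lower bound of this order for all orderings, and Kim et al. (2025) treated small numbers of epochs. These results describe the hardest instance in a class. We know of no earlier work on the set of rates that individual instances can have.

The second-order expansion of an epoch is standard (Shaw and Whalley, 2025; Nguyen et al., 2026). So is the view of constant step SGD as an iterated function system (Hutchinson, 1981; Shirokoff and Zaleski, 2024). Our rounding step is the sum-up rounding of optimal control (Sager et al., 2012; see also Tijdeman, 1980). Lemma 4 adapts the potential method for thick Cantor sets of Broderick et al. (2019); see also Yavicoli (2019). Storing the square of one coordinate in another is Carleman linearization.

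Chatziafratis et al. (2019) showed that online gradient descent can simulate polynomial-space computation. Dube (1993) proved that it is undecidable whether an affine attractor meets a diagonal, and Jolivet and Kari (2014) extended his method. Theorem 4 also uses a diagonal test of this kind.

## 3 Preliminaries

An *instance* is a finite sum satisfying the following.

**Assumption 1 (Component convexity).** Each $f_i$ is convex.

**Assumption 2 (Component smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3 (Objective strong convexity).** $F$ is $\mu$-strongly convex.

**Assumption 4 (Component Hessian-smoothness).** Each $\nabla^2f_i$ is Lipschitz.

We translate the minimizer to $\mathbf 0$ and put $\mathbf A_i=\nabla^2f_i(\mathbf 0)$, $\mathbf b_i=-\nabla f_i(\mathbf 0)$ and $\mathbf H=\sum_i\mathbf A_i$. Thus $\sum_i\mathbf b_i=\mathbf 0$. The instance is *quadratic* if $f_i(\mathbf x)=\frac12\mathbf x^\top\mathbf A_i\mathbf x-\mathbf b_i^\top\mathbf x$.

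Fix a *cap* $\bar\alpha\le1/L$ on the step size. The *optimal error* is
$$E(K)=\inf_{0<\alpha\le\bar\alpha}E(\alpha,K),\qquad E(\alpha,K)=\min_{\sigma^1,\dots,\sigma^K}\ \sup_{\|\mathbf x_0^1\|\le1}\|\mathbf x_n^K\|.$$
As in the exponential result of Rajput et al. (2022), the permutations may depend on the instance and on $K$, but not on the initialization.

One step multiplies the distance between two runs by at least $1-\alpha L$. Two antipodal initializations therefore give
$$E(\alpha,K)\ge e^{-2nL\alpha K}\qquad\text{for }\alpha\le 1/(2L).\tag{1}$$

We count epochs from the end, writing $\pi_k=\sigma^{K+1-k}$. For a quadratic instance, an epoch is an affine map $\mathbf x\mapsto\mathbf M_\sigma\mathbf x+\mathbf u_\sigma$. An infinite history $\pi=(\pi_1,\pi_2,\dots)$ ends at the point
$$\mathbf x(\alpha,\pi)=\sum_{k\ge1}\mathbf M_{\pi_1}\cdots\mathbf M_{\pi_{k-1}}\mathbf u_{\pi_k}.$$
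We call $R(\alpha)=\min_\pi\|\mathbf x(\alpha,\pi)\|$ the *floor* at step size $\alpha$.

The next three sections give statements and sketches. Complete proofs are in the appendices.

## 4 A Gap Below the Rate of Random Permutations

For each permutation define $\mathbf v_\sigma=-\sum_{i<j}\mathbf A_{\sigma_j}\mathbf b_{\sigma_i}$. A *control* is a measurable map $\mathbf v:[0,\infty)\to\operatorname{conv}\{\mathbf v_\sigma\}$. Let
$$\mathcal V=\Big\{\int_0^\infty e^{-t\mathbf H}\mathbf v(t)\,dt:\ \mathbf v\text{ a control}\Big\},\qquad\delta=\operatorname{dist}(\mathbf 0,\mathcal V).$$
The set $\mathcal V$ is convex, and it is compact because the controls are weak-* compact in $L^\infty$.

**Theorem 1.** *On every instance, every sequence of permutations has error $O(\ell_K)$ for a suitable $\alpha\asymp\ell_K$. Moreover, there is $\alpha_*>0$ such that the following holds for every cap $\bar\alpha\le\alpha_*$.*

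1. *If $\delta>0$, then $E(K)=\Theta(\ell_K)$.*
2. *If $\delta=0$, then $E(K)=O(\ell_K^2)$.*
3. *If some $\mathbf b_i\ne\mathbf 0$, then random reshuffling, with any $\alpha\le\bar\alpha$ and the worst initialization in the unit ball, has root mean square error $\Omega(\ell_K^{3/2})$.*

*For a quadratic instance and any cap $\bar\alpha\le1/L$, we have $E(K)=\Theta(\ell_K)$ if $\delta>0$ and $R$ has no zero in $(0,\bar\alpha]$. Otherwise $E(K)=O(\ell_K^2)$.*

So, for small steps and outside the interpolation case, random reshuffling has the optimal order exactly when $\delta>0$. In the two-dimensional example of Rajput et al. (2022), $\mathcal V$ is the segment from $(1,0)$ to $(0,1)$. In one dimension, the two sorted orders give $v_\sigma\ge0$ and $v_\sigma\le0$, so $\delta=0$.

**Proof sketch.** After division by $\alpha$, the iterates follow the system $\dot{\mathbf y}=-\mathbf H\mathbf y+\mathbf v(t)$ up to an error $O(\alpha)$. If this system cannot reach the origin, the error has order $\alpha$. If it can, we round the control to a sequence of permutations, which leaves an error $O(\alpha^2)$. Forgetting the initialization requires $\alpha\gtrsim\ell_K$.

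## 5 Every Rate Beyond the Gap

One might hope to repeat this argument and find a gap between orders two and three. A small separable example shows that there is none.

**Theorem 2.** *Let $p\ge2$ be real and $\lambda=3(p-1)$. For the instance*
$$f_1=\tfrac12x^2-x,\qquad f_2=\tfrac12x^2+2x+\tfrac\lambda2y^2-y,\qquad f_3=\tfrac12x^2-x+y,$$
*and any cap $\bar\alpha<1/\lambda$, we have $E(K)=\Theta(\ell_K^p)$.*

**Proof sketch.** The bias in $x$ can be removed only by sometimes placing $f_3$ before $f_2$, and each such epoch creates an error in $y$. These epochs should be as early as possible. The resulting exponent depends on the ratio of the rates at which the two coordinates forget.

Our main construction fills the range between polynomial and exponential convergence. Call $\varphi:[1,\infty)\to[1,\infty)$ *regular* if it is nondecreasing, $\varphi(K)/K$ is nonincreasing with limit $0$, and $\varphi(K)=\Omega(\log K)$.

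**Theorem 3.** *There are $n$, $d$ and positive semidefinite matrices $\mathbf A_1,\dots,\mathbf A_n\in\mathbb R^{d\times d}$ with the following property. For every regular $\varphi$ there are $\mathbf b_1,\dots,\mathbf b_n$ such that the resulting quadratic instance satisfies, for every cap,*
$$E(K)=e^{-\Theta(\varphi(K))}.$$
*The vectors $\mathbf b_i$ come from a fixed affine family with two real parameters.*

**Proof sketch.** Extra coordinates penalize all but a few permutations, so an epoch acts as a short program with a few free choices.

Three coordinates form a *clock*. They can vanish only at a discrete set of step sizes, and only if a special kind of epoch, a *tick*, recurs with an exact period $m$. At each tick the ordering writes one bit into another coordinate. That coordinate can vanish exactly when the first parameter $\theta$ lies in a Cantor set depending on $m$.

The second parameter restricts $m$ to a chosen set of powers of two. We then choose $\theta$ to miss each remaining Cantor set by a prescribed amount. This prescribes the floor at all step sizes that matter.

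## 6 Optimality of Random Permutations Is Undecidable

For large caps, Theorem 1 involves the zeros of $R$. No computable condition can replace them.

**Theorem 4.** *Consider quadratic instances with rational coefficients, $L=2$ and $\bar\alpha=1/L$, promised to satisfy either $E(K)=\Theta(\ell_K)$ or $E(K)=e^{-\Omega(K)}$. No algorithm decides which of the two holds.*

**Proof sketch.** Each epoch names a Wang tile. Coordinates with contraction factors $q$, $q^2$ and $q^3$ compare the tile at position $k$ with those at positions $2k$ and $3k$. The floor has a zero exactly when the tiles can tile the plane.

## 7 Conclusion and Future Work

The optimal squared error of permutation-based SGD on quadratics skips the range between $K^{-2}$ and $K^{-4}$. It takes every power beyond that range, and every regular intermediate rate up to a constant in the exponent.

Our examples are finely tuned, and the fixed $n$ and $d$ in Theorem 3 are very large. We do not know the smallest dimension in which stretched-exponential rates occur, or whether commuting Hessians suffice. Theorem 4 uses a gradient step that is singular at $\alpha=1/L$, and we leave open whether undecidability persists for smaller caps.

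## References

- R. Berger. The undecidability of the domino problem. *Memoirs of the AMS* 66, 1966.
- R. Broderick, L. Fishman, D. Simmons. Quantitative results using variants of Schmidt's game: dimension bounds, arithmetic progressions, and more. *Acta Arithmetica*, 2019.
- J. Cha, J. Lee, C. Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. *ICML*, 2023.
- V. Chatziafratis, T. Roughgarden, J. R. Wang. On the computational power of online gradient descent. *COLT*, 2019.
- S. Dube. Undecidable problems in fractal geometry. *Complex Systems* 7, 1993.
- M. Gürbüzbalaban, A. Ozdaglar, P. Parrilo. Why random reshuffling beats stochastic gradient descent. *Mathematical Programming*, 2021.
- J. E. Hutchinson. Fractals and self-similarity. *Indiana University Mathematics Journal* 30, 1981.
- T. Jolivet, J. Kari. Undecidable properties of self-affine sets and multi-tape automata. arXiv:1401.0705, 2014.
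- Y. Kim, J. Cha, C. Yun. Incremental gradient descent with small epoch counts is surprisingly slow on ill-conditioned problems. arXiv:2506.04126, 2025.
- J. Li. Centered permutation prefixes for SGD with random reshuffling: sharp rates, Hölder geometry, and composite proximal extensions. arXiv:2609.04578, 2026.
- Y. Lu, W. Guo, C. De Sa. GraB: finding provably better data permutations than random reshuffling. *NeurIPS*, 2022.
- L. M. Nguyen, D. T. Phan, J. Kalagnanam. Learning to shuffle: block reshuffling and reversal schemes for stochastic optimization. arXiv:2604.00260, 2026.
- S. Rajput, K. Lee, D. Papailiopoulos. Permutation-based SGD: is random optimal? *ICLR*, 2022. arXiv:2102.09718.
- I. Safran, O. Shamir. How good is SGD with random shuffling? *COLT*, 2020.
- S. Sager, H. G. Bock, M. Diehl. The integer approximation error in mixed-integer optimal control. *Mathematical Programming*, 2012.
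- L. Shaw, P. A. Whalley. Randomised splitting methods and stochastic gradient descent. arXiv:2504.04274, 2025.
- D. Shirokoff, P. Zaleski. Convergence of Markov chains for constant step-size stochastic gradient descent with separable functions. arXiv:2409.12243, 2024.
- R. Tijdeman. The chairman assignment problem. *Discrete Mathematics* 32, 1980.
- A. Yavicoli. Patterns in thick compact sets. arXiv:1910.10057, 2019.

## Appendix A. Proof of Theorem 1

Let $\alpha\le\alpha_*$, where $\alpha_*$ is small enough for the estimates below.

**Expansion of an epoch.** An epoch started at $\mathbf x$ with $\|\mathbf x\|\le1$ stays within $O(\alpha)$ of $\mathbf x$. It therefore ends at $\mathbf x-n\alpha\nabla F(\mathbf x)+O(\alpha^2)$, which has norm at most $(1-n\mu\alpha)\|\mathbf x\|+C\alpha^2$. Hence the unit ball is invariant, and
$$\|\mathbf x_n^k\|\le e^{-n\mu\alpha k}\|\mathbf x_0^1\|+C\alpha.\tag{2}$$
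Taking $\alpha=4\ell_K/(n\mu)$ proves the first claim.

If $\|\mathbf x\|=O(\alpha)$, the iterate before step $j$ is $\mathbf x+\alpha\sum_{i<j}\mathbf b_{\sigma_i}+O(\alpha^2)$. By Assumption 4, the epoch ends at
$$(\mathbf I-\alpha\mathbf H)\mathbf x+\alpha^2\mathbf v_\sigma+O(\alpha^3).$$
So if each of the last $N$ epochs starts within $O(\alpha)$ of the origin, then
$$\mathbf x_n^K=\alpha^2\sum_{k=1}^N(\mathbf I-\alpha\mathbf H)^{k-1}\mathbf v_{\pi_k}+O\big(\alpha^2+\alpha e^{-n\mu\alpha N}\big).\tag{3}$$

For $t\in[(k-1)\alpha,k\alpha]$, diagonalizing $\mathbf H$ gives
$$\|e^{-t\mathbf H}-(\mathbf I-\alpha\mathbf H)^{k-1}\|\le C(\alpha+k\alpha^2)e^{-n\mu\alpha k}.$$
Thus a control with average $\bar{\mathbf v}_k$ on that interval satisfies
$$\int_0^\infty e^{-t\mathbf H}\mathbf v(t)\,dt=\alpha\sum_{k=1}^N(\mathbf I-\alpha\mathbf H)^{k-1}\bar{\mathbf v}_k+O\big(\alpha+e^{-n\mu\alpha N}\big).\tag{4}$$

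**Part 1.** If $\alpha\le\ell_K/(4nL)$, then (1) gives error at least $K^{-1/2}$. Otherwise $\alpha K\ge c\log K$. Start at $\mathbf 0$, so that (3) applies with $N=K$. Apply (4) to a control equal to $\mathbf v_{\pi_k}$ on the $k$-th interval for $k\le K$. This puts $\mathbf x_n^K/\alpha$ within $O(\alpha+K^{-c})$ of $\mathcal V$. For small $\alpha_*$ and large $K$, we get $\|\mathbf x_n^K\|\ge\delta\alpha/2\ge c\ell_K$.

**Part 2.** Take $\alpha=4\ell_K/(n\mu)$ and $N=\lfloor K/2\rfloor$. Use arbitrary permutations in the first $K-N$ epochs. By (2), formula (3) then applies to every initialization.

Choose a control whose integral is zero, and write $\bar{\mathbf v}_k=\sum_\sigma\lambda_{k,\sigma}\mathbf v_\sigma$ as a convex combination. For $k=1,\dots,N$, let $\pi_k$ maximize the deficit
$$\sum_{l\le k}\lambda_{l,\sigma}-\#\{l<k:\pi_l=\sigma\}.$$
These deficits sum to $1$, so the largest is positive. By induction, after each choice all deficits exceed $-1$ and sum to $0$. They are therefore bounded by $n!$.

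It follows that the partial sums of $\mathbf v_{\pi_k}-\bar{\mathbf v}_k$ are bounded. Summation by parts gives
$$\sum_{k\le N}(\mathbf I-\alpha\mathbf H)^{k-1}(\mathbf v_{\pi_k}-\bar{\mathbf v}_k)=O(1).$$
Now (3) and (4) yield $\mathbf x_n^K=O(\alpha^2)$.

**Part 3.** The argument for (1) also bounds the root mean square error. So we may again assume $\alpha>\ell_K/(4nL)$ and start at $\mathbf 0$.

Swapping adjacent components $i,j$ changes $\mathbf v_\sigma$ by $\pm(\mathbf A_j\mathbf b_i-\mathbf A_i\mathbf b_j)$. If all these changes vanished, summing over $j$ would give $\mathbf H\mathbf b_i=\mathbf 0$ for every $i$. Hence $\mathbf v_\sigma$ has positive variance when $\sigma$ is uniform.

By independence, the sum in (3) has variance at least $c\sum_{k\le K}(1-nL\alpha)^{2(k-1)}\ge c/\alpha$. The root mean square error is thus at least $c\alpha^{3/2}-C\alpha^2$. Here the term $\alpha e^{-n\mu\alpha N}$ of (3) is absent, because it bounds only the contribution of the starting point, which is $\mathbf 0$.

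**Quadratics with any cap.** We use the following lemma.

**Lemma 1.** *For a quadratic instance, $R$ is continuous on $(0,1/L]$, and the following hold.*

*(a) For all $\alpha\le1/L$,*
$$\|\mathbf M_\sigma\|\le e^{-c\alpha},\qquad\|\mathbf x(\alpha,\pi)\|\le C\alpha,\qquad|E(\alpha,K)-R(\alpha)|\le Ce^{-c\alpha K}.$$

*(b) If $R$ has no zero in $(0,\bar\alpha]$, then for every sufficiently small $\alpha_1$ and all large $K$,*
$$E(K)=\inf_{\alpha\le\alpha_1}E(\alpha,K)\ge\inf_{\alpha\le\alpha_1}\max\{R(\alpha),e^{-2nL\alpha K}\}.$$

If $R$ has a zero in $(0,\bar\alpha]$, part (a) gives $E(K)=e^{-\Omega(K)}$. Otherwise part (b) reduces the claim to Parts 1 and 2. ∎

### A.1 Proof of Lemma 1

Each factor $\mathbf I-\alpha\mathbf A_i$ has eigenvalues in $[0,1]$. If $\|\mathbf M_\sigma\mathbf x\|=\|\mathbf x\|$, every factor must fix $\mathbf x$. Then $\mathbf H\mathbf x=\mathbf 0$, so $\mathbf x=\mathbf 0$. Thus $\|\mathbf M_\sigma\|<1$.

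Together with $\mathbf M_\sigma=\mathbf I-\alpha\mathbf H+O(\alpha^2)$ and compactness, this gives $\|\mathbf M_\sigma\|\le e^{-c\alpha}$. Also $\mathbf u_\sigma=\alpha^2\mathbf v_\sigma+O(\alpha^3)$. So the series for $\mathbf x(\alpha,\pi)$ is $O(\alpha)$, and it converges uniformly in $\pi$ and locally uniformly in $\alpha$. The space of histories is compact, so $R$ is attained and continuous.

The point $\mathbf x(\alpha,\pi)$ is the result of running $\pi_K,\dots,\pi_1$ from $\mathbf x(\alpha,(\pi_{K+1},\dots))$. Contraction gives the last bound in (a). For small $\alpha$ this starting point lies in the unit ball, so $E(\alpha,K)\ge R(\alpha)$.

For (b), $R$ is bounded away from zero on $[\alpha_1,\bar\alpha]$, and hence so is $E(\alpha,K)$ for large $K$. Since $E(K)\to0$, these step sizes do not affect the infimum. Now use (1). ∎

## Appendix B. Proof of Theorem 2

We use the following fact here and in Appendix C:
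$$\Big\{(1-q)\sum_{k\ge1}\pm q^{k-1}\Big\}=[-1,1]\qquad\text{for }\tfrac12\le q<1.\tag{5}$$
It holds because the two maps $u\mapsto qu\pm(1-q)$ send $[-1,1]$ to subintervals that cover it.

An epoch acts by $x\mapsto z^3x+u$. The value of $u$ is $\alpha^2(1+2z)$, $\alpha^3$ or $-\alpha^2(2+z)$, according as $f_2$ comes first, second or third. On the other coordinate it acts by
$$y\mapsto(1-\lambda\alpha)y+\lambda\alpha^2\,\mathbb 1[f_3\text{ precedes }f_2].$$
Let $B$ be the set of $k$ for which $f_3$ precedes $f_2$ in $\pi_k$. Since $\alpha\le1-z^3\le3\alpha$, the final point satisfies
$$x\ge\alpha^2\Big(\frac13-4\sum_{k\in B}z^{3(k-1)}\Big),\qquad y=\lambda\alpha^2\sum_{k\in B}(1-\lambda\alpha)^{k-1}.$$
For $\alpha<1/\lambda$, the equality $y=0$ forces $B=\emptyset$, and then $x>0$. So $R$ has no zero. We now show that $R(\alpha)\asymp\alpha^p$ for small $\alpha$.

**Lower bound.** If $x\ge\alpha^2/6$ we are done. Otherwise $\sum_{k\in B}z^{3(k-1)}>1/24$. The terms smaller than $\alpha/48$ contribute at most $1/48$ in total. Every other term has $k=O(\alpha^{-1}\log(1/\alpha))$, and so
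$$(1-\lambda\alpha)^{k-1}=z^{\lambda(k-1)}e^{-O(k\alpha^2)}\ge\tfrac12z^{3(k-1)}(\alpha/48)^{p-2}.$$
Summing gives $y\ge c\alpha^p$.

**Upper bound.** Let $N$ be the largest integer with $z^{3N}\ge\alpha$. Take $\pi_1=\dots=\pi_N=(1,2,3)$. These epochs contribute a number in $[0,\alpha^2]$ to $x$, and nothing to $y$.

For $k>N$ use the orders $(2,1,3)$ and $(1,3,2)$. Their fixed points in $x$ are at least $\alpha$ and at most $-\alpha$, respectively. By (5), they can contribute any number in $[-\alpha z^{3N},\alpha z^{3N}]$, so we can arrange $x=0$. Then
$$y\le\alpha(1-\lambda\alpha)^N\le\alpha z^{3N(p-1)}=O(\alpha^p).$$

Lemma 1(a) with $\alpha=C\ell_K$ now gives $E(K)=O(\ell_K^p)$. Lemma 1(b), split at $\alpha=\ell_K/(4nL)$, gives the matching lower bound. ∎

## Appendix C. Proof of Theorem 3

A *program* is a quadratic instance whose components are partitioned into at least two ordered lists, called *words*, with a partial order on the words. A permutation is *legal* if it concatenates the words in an order consistent with this partial order. Let $R^\circ$ be the floor over histories of legal permutations.

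The proof has three components. The first lets us restrict attention to legal permutations.

**Lemma 2.** *By adding coordinates, any program can be turned into a quadratic instance with smoothness constant $\max\{L,1\}$ whose floor satisfies*
$$c\,\alpha^2R^\circ(\alpha)^C\le R(\alpha)\le R^\circ(\alpha)\qquad\text{for }\alpha\le\min\{1/2,1/L\}.$$
*The added terms are rational and depend only on the partition into ordered words and on the partial order. In the new instance, a control with integral zero lies almost everywhere in $\operatorname{conv}\{\mathbf v_\sigma:\sigma\text{ legal}\}$.*

The second is the program itself. Let $\mathcal C(g)\subset[0,1]$ be the Cantor set obtained by repeatedly removing the open middle fraction $g$ of every interval.

**Lemma 3.** *There is a program with fixed Hessians, and with linear terms affine in two parameters $(\theta,\eta)$, together with constants $\alpha_0,j_0,c_0>0$ and sequences $\alpha_j\asymp2^{-j}$ and $g_j\sim c_064^{-j}$, such that the following holds. Let $\theta\in[0,1]$, $J\subset\{j_0,j_0+1,\dots\}$ and $\eta=\sum_{j\in J}4^{-j}$.*

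*(a) For $j\in J$, we have $R^\circ(\alpha_j)\le\operatorname{dist}(\theta,\mathcal C(g_j))$.*

*(b) If $\alpha\le\alpha_0$ and $R^\circ(\alpha)\le\alpha^{100}$, then some $j\in J$ satisfies $\alpha\asymp2^{-j}$ and $\operatorname{dist}(\theta,\mathcal C(g_j))\le CR^\circ(\alpha)^{1/3}$.*

The third chooses $\theta$.

**Lemma 4.** *Let $0<\gamma_1\le10^{-6}$, $0<\gamma_{i+1}\le10^{-8}\gamma_i$ and $\Delta_i\ge0$. There is $\theta\in[0,1]$ such that, for all $i$,*
$$\Delta_i\le-\log\operatorname{dist}(\theta,\mathcal C(\gamma_i))\le C\sum_{l\le i}\big(\Delta_l+\log(1/\gamma_l)\big).$$

**The instance.** Apply Lemma 2 to the program of Lemma 3. Add one more coordinate, on which a single component has curvature $1/\alpha_0$ and no component has a linear term. This leaves the floor unchanged and makes every cap at most $\alpha_0$. We may assume $\alpha_0\le1/2$.

**The parameters.** A regular $\varphi$ is continuous, because $\varphi(K)\le\varphi(K')\le\varphi(K)K'/K$ for $K\le K'$. Choose $K_j$ with $\varphi(K_j)=2^{-j}K_j$, and set $D_j=\varphi(K_j)$. The $K_j$ increase and $K_j\ge2^j$, so $D_j\ge cj$. Considering $K\ge K_j$ and $K\le K_j$ separately gives
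$$\min\{D_j,2^{-j}K\}\le\varphi(K)\qquad\text{for all }j,K.\tag{6}$$

Take $j_1$ large. Let $j_{i+1}$ be the least $j\ge j_i+5$ with $D_j\ge2D_{j_i}$, and put $J=\{j_1,j_2,\dots\}$. Since $64^{-5}<10^{-8}$, Lemma 4 applies with $\gamma_i=g_{j_i}$ and $\Delta_i=D_{j_i}$. The $\Delta_i$ grow at least geometrically and $\log(1/\gamma_i)=O(\Delta_i)$. We obtain $\theta$ with
$$D_j\le-\log\operatorname{dist}(\theta,\mathcal C(g_j))\le CD_j\qquad(j\in J).\tag{7}$$

**Upper bound on the error.** Lemmas 1(a), 2 and 3(a) show that, for all large $j\in J$,
$$-\log E(K)\ge c\min\{D_j,2^{-j}K\}-C.$$
Given a large $K$, choose $j$ and $i$ with $K_j\le K\le K_{j+1}$ and $j_i\le j<j_{i+1}$. There are two cases.

- If $j_{i+1}\le j+5$, the minimum at index $j_{i+1}$ equals $2^{-j_{i+1}}K$, which is at least $\varphi(K)/32$.
- Otherwise, the minimality of $j_{i+1}$ gives $\varphi(K)\le D_{j+5}<2D_{j_i}$. The minimum at index $j_i$ equals $D_{j_i}$.

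In both cases $-\log E(K)\ge c\varphi(K)$.

**Lower bound on the error.** By Lemmas 2 and 3(b) and by (7), each $\alpha\le\bar\alpha$ satisfies one of two alternatives. Either $-\log R(\alpha)\le C\log(1/\alpha)$, or $\alpha\asymp2^{-j}$ and $-\log R(\alpha)\le CD_j$ for some $j\in J$. In particular, $R$ has no zero. Lemma 1(b) and (6) give
$$-\log E(K)\le\sup_\alpha\min\{-\log R(\alpha),2nL\alpha K\}\le C\log K+C\varphi(K)=O(\varphi(K)).\qquad∎$$

### C.1 Proof of Lemma 2

A permutation is legal exactly when it respects a list of precedence pairs and keeps every word contiguous. We add one coordinate for each requirement.

*Precedence registers.* If $i$ must precede $j$, add $y^2/2-y$ to $f_i$ and $y$ to $f_j$. An epoch acts by
$$y\mapsto zy+\alpha^2\,\mathbb 1[j\text{ precedes }i].$$

*Contiguity registers.* Consider a word with first component $i$ and last component $j\ne i$. Add $u$ to $f_i$, add $-u$ to $f_j$, and add $u^2/2$ to each of the $n'\ge1$ components outside the word. Let $n_i$ be the number of outside components that come after $i$, and define $n_j$ likewise. An epoch acts by
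$$u\mapsto z^{n'}u+\alpha(z^{n_j}-z^{n_i}).$$
The increment is always at least $-n\alpha^2$. When all precedences hold, it is zero if the word is contiguous, and at least $\alpha^2z^n$ otherwise.

The new sum is strongly convex with minimizer $\mathbf 0$. Legal histories leave all new coordinates at zero, so $R\le R^\circ$.

Conversely, let $\pi$ attain $\varepsilon=R(\alpha)$. Let $B$ be the set of $k$ for which $\pi_k$ violates a precedence. The precedence registers give $\sum_{k\in B}z^{k-1}\le n^2\varepsilon/\alpha^2$. These epochs therefore contribute at least $-n^3\varepsilon$ to each contiguity register. It follows that every illegal $\pi_k$ satisfies
$$e^{-2n\alpha k}\le z^{nk}\le2n^3\varepsilon/\alpha^2.$$
If some $\pi_k$ is illegal, take the least such $k$ and replace $\pi_k,\pi_{k+1},\dots$ by legal permutations. By Lemma 1(a), the final point moves by at most $Ce^{-c\alpha k}$. Hence $R^\circ\le\varepsilon+C(\varepsilon/\alpha^2)^{c'}$ for some $c'\in(0,1]$. Since $\varepsilon$ is bounded, this gives the stated inequality.

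Finally, consider a control with integral zero. Each new coordinate is an eigendirection of $\mathbf H$. The precedence coordinates of $\mathbf v_\sigma$ are the indicators of violations. So at almost every time, the control is a convex combination of permutations respecting all precedences. For those permutations, the contiguity coordinates of $\mathbf v_\sigma$ are $n_i-n_j\ge0$. These too must vanish almost everywhere. ∎

### C.2 Proof of Lemma 3

Call an affine map with coefficients polynomial in $\alpha$ *realizable* if it is a composition of gradient steps on convex quadratics whose linear terms sum to zero. These quadratics must not depend on $\alpha$. Realizable maps are closed under composition. Put
$$Q=(1-\alpha)(1-4\alpha)(1-6\alpha),\qquad\rho=Q^{60},\qquad q=zQ\rho^2.$$
Coordinates that an instruction does not mention are unchanged.

**Lemma 5.** *The following maps are realizable.*

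*(a) $x\leftarrow\Pi x+p$, where $\Pi$ is a product of factors $1-\lambda\alpha$ with $\lambda>0$, the polynomial $p$ is divisible by $\alpha^2$, and $\deg p\le\deg\Pi+1$. The Hessians depend only on $\Pi$, and the linear terms are linear in $p$.*

*(b) $\Sigma_\pm:(Z,Y)\leftarrow(QZ,\ QY\pm6\alpha^2Z)$.*

*(c) $\Gamma_p:(X,Z,Y)\leftarrow(\rho X+p,\ \rho^2Z+2\rho pX+p^2,\ \rho^2Y)$, where $p$ is divisible by $\alpha^2$, has degree at most $10$, and has sufficiently small coefficients.*

**Constants of the clock.** Let $w=\beta\alpha^2$ and $\omega=\alpha\rho w$. Let $U$ be the Taylor polynomial of degree $10$, at $\alpha=0$, of
$$(1-\alpha^6)(1-q)\omega/q-\rho w.$$
Fix $\beta>0$ small enough that $\Gamma_w$ and $\Gamma_U$ are realizable. Define
$$s=\frac{q(\rho w+U)}{(1-q)\omega},\qquad a=\frac s{1+s},\qquad g=1-2a,\qquad\psi=\frac{\log q}{\log a}.$$

Since $(1-q)\omega\asymp\alpha^4$, we have $s=1-\alpha^6+O(\alpha^7)$ and $g\sim\alpha^6/2$. The function $\psi$ is analytic at $0$, with $\psi(0)=0$ and $\psi'(0)>0$. For large $j$, define $\alpha_j$ by $\psi(\alpha_j)=2^{-j}$ and set $g_j=g(\alpha_j)$. These sequences have the stated asymptotics. Because $s=a/(1-a)$,
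$$\mathcal C(g)=\Big\{s^{-1}\sum_{l\ge1}d_la^l:\ d_l\in\{0,1\}\Big\}.\tag{8}$$

We take $\alpha_0$ small and then $j_0$ large. All estimates below are uniform over $\theta,\eta\in[0,1]$.

**The program.** There are clock coordinates $X,Z,Y$ and data coordinates $x_1,\dots,x_4$. Set
$$(q_1,q_2,q_3,q_4)=(q,q^2,q,q^2),\qquad(\psi_2,\psi_3,\psi_4)=(\eta,\psi,\psi^2).$$
Let $p_1=-\theta(\rho w+U)/(\beta\alpha)$, which equals $-\theta s(1-q)\alpha^2\rho/q$. For $r=2,3,4$, let $p_r$ be the Taylor polynomial of degree $7$ of
$$-z\rho\alpha^6(1-\alpha/2)-(1-q_r)\alpha^2\rho\,\psi_r/q_r .$$
Each $p_r$ is a polynomial divisible by $\alpha^2$, has degree at most $\deg\rho+1$, and is affine in $(\theta,\eta)$.

A *digit* is a vector $\mathbf d\in\{0,1\}^4$ with $d_3=d_4\le d_2$. List the six digits as $\mathbf d^{(0)}=\mathbf 0,\mathbf d^{(1)},\dots,\mathbf d^{(5)}$, and put $\mathbf d^{(6)}=\mathbf 0$. A legal epoch consists of the following stages, in order.

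1. One word applies $\Sigma_-$, then $X\leftarrow QX$ and $Y\leftarrow z^2Y$. It also multiplies $x_1$ by $q/(z\rho)$, and $x_r$ by $q_r/(z^7\rho)$ for $r\ge2$.

2. For each $r=2,3,4$, the two words $x_r\leftarrow zx_r$ and $x_r\leftarrow z^5x_r+\alpha^6$ run in either order.

3. The words $\mathsf B,\mathsf L_1,\dots,\mathsf L_6$ run in this order, and a word $\mathsf A$ is inserted before, between or after them.
   - $\mathsf B$ applies $\Sigma_+$ and then $\Gamma_w$.
   - $\mathsf L_i$ is one linear component, which translates the data by $-\alpha(\mathbf d^{(i)}-\mathbf d^{(i-1)})$.
   - $\mathsf A$ multiplies $X$ and every $x_r$ by $z$, and multiplies $Z$ by $z^2$.

4. One word applies $\Gamma_U$, and $x_r\leftarrow\rho x_r+p_r$ for every $r$.

These words exist by Lemma 5. The linear terms sum to zero. Every coordinate is contracted on its own by some component, so $\mathbf H\succ0$.

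**Effect of an epoch.** Call an epoch a *tick*, and write $\tau=1$, if $\mathsf A$ comes after $\mathsf B$. Otherwise write $\tau=0$.

After stage 1 the clock is $(QX,\ QZ,\ z^2QY-6\alpha^2z^2Z)$. The map $\Sigma_+$ then reads the value $z^2QZ$ if $\tau=0$, and the value $QZ$ if $\tau=1$. Composing with the remaining maps gives
$$\begin{aligned}X&\mapsto qX+\rho w+U-\tau\omega,\\ Z-X^2&\mapsto q^2(Z-X^2),\\ Y&\mapsto q^2Y+\tau\nu Z,\qquad\nu=6\alpha^2Q(1-z^2)\rho^4\asymp\alpha^3.\end{aligned}$$

If $\mathsf A$ directly follows $\mathsf L_i$, stage 3 acts on the data by
$$x_r\mapsto z(x_r-\alpha d^{(i)}_r)+\alpha d^{(i)}_r=zx_r+\alpha^2d^{(i)}_r.$$
So a tick can write any digit, and all other epochs write $\mathbf 0$. Stage 2 acts by $x_r\mapsto z^6x_r+\alpha^6(1-\alpha/2)\pm\alpha^7/2$, with a free sign.

**The final point.** In a legal history, let $k_1<k_2<\cdots$ be the ticks, and let $d_{r,l}$ be the entries of the digit written at tick $k_l$. Put $a_l=q^{k_l}$, with $a_l=0$ and zero digits if there is no $l$-th tick. Let $S_l=\sum_{l'>l}a_{l'}$.

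We have $Z=X^2$ at every epoch boundary. At the start of tick $k_l$, we have $X=(\omega/q)(s-S_l/a_l)$. Summing the recursions, the final point is
$$X=\frac\omega q(s-S_0),\qquad Z=X^2,\qquad Y=\frac{\nu\omega^2}{q^4}\sum_{l\ge1}(sa_l-S_l)^2,\tag{9}$$
$$x_1=\frac{\alpha^2\rho}q\Big(\sum_ld_{1,l}\,a_l-\theta s\Big),\tag{10}$$
$$x_r=\frac{\alpha^2\rho}{q_r}\Big(\sum_ld_{r,l}\,q_r^{k_l}-\psi_r+e_r+h_ru_r\Big)\qquad(r=2,3,4).\tag{11}$$

Here $e_r=O(\alpha^5)$ comes from the Taylor remainder and does not depend on the history. The coefficient $h_r=z\alpha^5q_r/(2(1-q_r))$ has order $\alpha^4$. The number $u_r=(1-q_r)\sum_k\pm q_r^{k-1}$ records the signs from stage 2. By (5), it can be chosen freely in $[-1,1]$.

**Proof of (a).** Let $\alpha=\alpha_j$ and $m=2^j$, so that $q^m=a$. Put the ticks at $k_l=lm$. Then $a_l=a^l$ and $S_l=sa_l$, so the clock vanishes.

Take $d_{2,l}=\mathbb 1[l\in J]$ and $d_{3,l}=d_{4,l}=\mathbb 1[l=j]$. Since
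$$\sum_l|a^l-2^{-l}|=1-s=O(\alpha^6),\tag{12}$$
each sum in (11) equals $\psi_r+O(\alpha^6)$. We can therefore choose $u_r$ so that $x_r=0$. Finally, choose the bits $d_{1,l}$ to represent a point of (8) nearest to $\theta$. As $\alpha^2\rho s/q\le1$, this proves (a).

**Proof of (b).** Take a legal history whose final point has norm $\varepsilon=R^\circ(\alpha)\le\alpha^{100}$.

*The clock is accurate.* We have $\omega\asymp\alpha^3$ and $\nu\omega^2\asymp\alpha^9$. So (9) bounds $|S_0-s|$ and every $|S_l-sa_l|$ by $\xi=\varepsilon^{2/5}$.

Since $S_l-sa_l=(1+s)(S_l-aS_{l-1})$ and $a\le1/2$, induction gives $|S_l-sa^l|\le2\xi$. Hence $|a_l-a^l|\le4\xi$. Use this bound for $l\le\log_2(1/\xi)$, and the bound on $S_l$ for the tail. We obtain
$$\sum_l|a_l-a^l|\le\varepsilon^{1/3},\tag{13}$$
which also holds when $\varepsilon=0$. In particular, a first tick $m=k_1$ exists and $q^m=a+O(\varepsilon^{1/3})$. Taking logarithms,
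$$m\psi(\alpha)=1+O(\varepsilon^{1/3}),\qquad\text{so }m\asymp1/\alpha.\tag{14}$$

*The period is a power of two.* By (11)–(14),
$$V:=\sum_ld_{3,l}2^{-l}=\frac1m+O(\alpha^4),\qquad W:=\sum_ld_{3,l}4^{-l}=\frac1{m^2}+O(\alpha^4).$$
Since $V>0$, there is a least $j$ with $d_{3,j}=1$. Write $V=2^{-j}+v$ with $0\le v\le2^{-j}$. Then $W\le4^{-j}+v^2$, so
$$Vv\le2^{1-j}v\le V^2-W=O(\alpha^4).$$
Thus $v=O(\alpha^3)$ and $2^j=m+O(1/m)$. Both $2^j$ and $m$ are integers, so $m=2^j$.

*The index lies in $J$.* The coordinate $x_2$ gives
$$\sum_l\big(d_{2,l}-\mathbb 1[l\in J]\big)4^{-l}=O(\alpha^4)=O(16^{-j}).$$
A first nonzero term at some $l\le j$ would make this sum at least $\frac23\,4^{-j}$ in absolute value, which is impossible for small $\alpha$. Since $d_{2,j}\ge d_{3,j}=1$, we get $j\in J$.

*Conclusion.* By (14), $|\alpha-\alpha_j|=O(\varepsilon^{1/3})$. By (10) and (13),
$$\theta=s^{-1}\sum_ld_{1,l}\,a^l+O(\varepsilon^{1/3}).$$
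The main term is Lipschitz in $\alpha$, uniformly in the bits. At $\alpha_j$ it belongs to $\mathcal C(g_j)$ by (8). ∎

### C.3 Proof of Lemma 5

**(a)** Write $\Pi=\prod_{i=1}^D(1-\lambda_i\alpha)$, and let $\Pi_0=1,\Pi_1,\dots,\Pi_D$ be its partial products. They form a basis of the polynomials of degree at most $D$, so $p/\alpha=\sum_ic_i\Pi_i$. Setting $\alpha=0$ gives $\sum_ic_i=0$. Now run the components
$$-c_Dx,\quad\tfrac{\lambda_D}2x^2,\quad-c_{D-1}x,\quad\dots,\quad\tfrac{\lambda_1}2x^2,\quad-c_0x.$$

**(b)** The two matrices multiplied by $\alpha$ below are positive semidefinite, and
$$\left(\mathbf I-\alpha\begin{pmatrix}2&-2\\-2&5\end{pmatrix}\right)\left(\mathbf I-\alpha\begin{pmatrix}2&2\\2&2\end{pmatrix}\right)=\begin{pmatrix}1-4\alpha&0\\6\alpha^2&(1-\alpha)(1-6\alpha)\end{pmatrix}.$$
Multiply the second coordinate by $1-4\alpha$ beforehand, and the first by $(1-\alpha)(1-6\alpha)$ afterwards. In the plane of any orthonormal pair $\mathbf u,\mathbf v$, this realizes $Q\mathbf I+6\alpha^2\mathbf v\mathbf u^\top$. Take $\mathbf u=\mathbf e_Z$ and $\mathbf v=\pm\mathbf e_Y$.

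**(c)** Contracting the third direction by $Q$ realizes $Q\mathbf I+6\alpha^2\mathbf v\mathbf u^\top$ on all of $\mathbb R^3$. For $|c|\le2$, write $c\,\mathbf e_Z$ as a sum of two unit vectors orthogonal to $\mathbf e_X$. Composing the two corresponding maps, with $\mathbf u=\mathbf e_X$, realizes
$$\mathbf N_c=Q^2\big(\mathbf I+6c\alpha^2Q^{-1}\mathbf e_Z\mathbf e_X^\top\big).$$

Write $2p=6\alpha^2\sum_{i=0}^{19}c_iz^i$. If $p$ has small coefficients, then every $|c_i|\le2$. First multiply $Z$ by $Q^{40}(Q/z)^{19}$. Then apply $\mathbf N_{c_{19}},\dots,\mathbf N_{c_0}$ in turn, with $Z\leftarrow zZ$ between consecutive ones. Then multiply $Z$ by $Q$. The result is
$$Q^{40}\,(X,\ Q^{60}Z+2pX,\ Y).$$
Finish with $Z\leftarrow Q^{20}Z+p^2$, $X\leftarrow Q^{20}X+p$ and $Y\leftarrow Q^{80}Y$, using (a). ∎

### C.4 Proof of Lemma 4

Each gap of $\mathcal C(\gamma_l)$ is removed from a construction interval, which we call its *parent*. For a closed interval $I\subset[0,1]$, define
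$$\Phi_i(I)=\sum_{l\ge i}\ \sum_G\big(|G|/|I|\big)^{1/2}.$$
The inner sum runs over the gaps $G$ of $\mathcal C(\gamma_l)$ that meet $I$ and whose parent has length at least $|I|$. Put $\zeta_i=\sum_{l\ge i}\sqrt{\gamma_l}\le1.001\sqrt{\gamma_i}$.

Let $I'\subset I$ and $r=|I|/|I'|$. The gaps counted for $I'$ but not for $I$ have parents with length in $[|I'|,|I|)$. At most two such parents from each generation of each Cantor set meet $I'$. Their lengths at least halve from one generation to the next. Since $2\sum_{t\ge0}2^{-t/2}<7$,
$$\Phi_i(I')\le\sqrt r\,\big(\Phi_i(I;I')+7\zeta_i\big),\tag{15}$$
where $\Phi_i(I;I')$ is the part of $\Phi_i(I)$ coming from gaps that meet $I'$. We use two moves.

*Zoom.* Suppose $\Phi_i(I)\le1/5$, so that every counted gap has length at most $|I|/25$. Cut $I$ into sixteen equal pieces and keep the eight odd-numbered ones. Each counted gap meets at most one of them. By (15), one piece $I'$ satisfies
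$$\Phi_i(I')\le\tfrac12\Phi_i(I)+28\zeta_i\le\tfrac15.$$

*Escape.* Every $I$ contains an open interval of length $\gamma_i|I|/9$ that misses $\mathcal C(\gamma_i)$. This is clear if the middle third of $I$ misses that set. Otherwise, take a point of the set in the middle third, and the largest construction interval containing it with length at most $|I|/3$. That interval lies in $I$ and has length at least $|I|/9$, so its gap is long enough.

Let $I'$ be the closed middle third of the open interval. Then $|I'|=\gamma_i|I|/27$ and $\operatorname{dist}(I',\mathcal C(\gamma_i))\ge|I'|$.

Start from $[0,1]$, for which $\Phi_1=\zeta_1\le1/5$. Phase $i$ begins with $\Phi_i\le1/5$ and has three steps.

1. Zoom $\lceil\Delta_i\rceil$ times using $\Phi_i$. The interval now has length at most $e^{-\Delta_i}$. Since $\Phi_i<1$, it is not contained in a gap of $\mathcal C(\gamma_i)$, so it meets that set.

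2. Zoom $\lceil\log_2(1/\gamma_i)\rceil$ times using $\Phi_{i+1}$, which is at most $\Phi_i$. Afterwards $\Phi_{i+1}\le\gamma_i/5+56\zeta_{i+1}$.

3. Escape from $\mathcal C(\gamma_i)$. By (15),
$$\Phi_{i+1}\le\sqrt{27/\gamma_i}\,\big(\gamma_i/5+63\zeta_{i+1}\big)<1/5,$$
so the next phase can begin.

Let $\theta$ be the common point of these nested intervals. Step 1 gives $\operatorname{dist}(\theta,\mathcal C(\gamma_i))\le e^{-\Delta_i}$. By step 3, this distance is at least the length of the interval at the end of phase $i$. Phase $l$ divides the length by at most $\exp\big(C(\Delta_l+\log(1/\gamma_l))\big)$, which gives the other bound. ∎

## Appendix D. Proof of Theorem 4

A Wang tile $t$ is a unit square with edge colours $t^W,t^E,t^S,t^N\in\{1,\dots,h\}$. Berger (1966) proved that no algorithm decides whether translates of the tiles in a given finite set can tile the plane with matching colours. By compactness, tiling the plane is equivalent to tiling a quadrant. We reduce from this problem.

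**Tilings as linear equations.** Let $q<1/h$ be a sufficiently small positive rational, and put $\mathbf D=\operatorname{diag}(q,q^2,q,q^3)$. A *letter* consists of a tile $t$ and three free colours $\chi,\chi',\chi''$. Its digit is
$$\mathbf d=\big(qt^W,\ \ q\chi+q^2t^E,\ \ qt^S,\ \ q\chi'+q^2\chi''+q^3t^N\big).$$
A sequence of letters defines $\mathbf w=\sum_{k\ge1}\mathbf D^{k-1}\mathbf d_k$. Let $\Lambda=\{\mathbf w:w_1=w_2,\ w_3=w_4\}$.

Expansions in powers of $q$ with digits in $\{1,\dots,h\}$ are unique. So $\mathbf w\in\Lambda$ is achievable exactly when some sequence of tiles satisfies
$$t_{2k}^W=t_k^E,\qquad t_{3k}^S=t_k^N\qquad\text{for all }k\ge1.$$
Such a sequence tiles the quadrant by placing $t_{2^i3^j}$ at $(i,j)$. Conversely, given a tiling, assign the tile at $(i,j)$ to every $k=2^i3^jm$ with $m$ coprime to $6$. Thus $\mathbf w\in\Lambda$ is achievable if and only if a tiling exists.

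**A change of basis.** Add coordinates $\mathbf w'\in\mathbb R^2$. If $\langle\mathbf u,\mathbf v\rangle>0$, the matrix
$$\mathbf I-\frac{\mathbf u\mathbf u^\top}{\|\mathbf u\|^2}+\frac{\mathbf v\mathbf v^\top}{\langle\mathbf u,\mathbf v\rangle}$$
is positive definite and sends $\mathbf u$ to $\mathbf v$. Apply this along $(1,1,0)\mapsto(1,1,1)\mapsto(0,0,1)$, in each of the triples $(w_1,w_2,w_1')$ and $(w_3,w_4,w_2')$.

After scaling, we obtain a matrix $\mathbf G$ that maps $\Lambda\times\{\mathbf 0\}$ onto $\{\mathbf 0\}\times\mathbb R^2$, and a rational $\epsilon>0$, such that $\mathbf G$ and $\epsilon\mathbf G^{-1}$ are both products of two rational positive definite matrices $\preceq\mathbf I$. At $\alpha=1/2$, every matrix $\mathbf B$ with $0\preceq\mathbf B\preceq\mathbf I$ is the gradient step of the convex, $2$-smooth quadratic with Hessian $2(\mathbf I-\mathbf B)$.

Take $q\le\epsilon/2$, and put $\mathbf D'=2\mathbf D/\epsilon\preceq\mathbf I$.

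**The program.** List the digits of the letters as $\mathbf d^{(1)},\dots,\mathbf d^{(M)}$. Set $\mathbf c_0=\mathbf 0$ and $\mathbf c_i=-2\mathbf D'^{-1}\mathbf d^{(i)}$. The words $\mathsf P,\mathsf L_1,\dots,\mathsf L_M,\mathsf P'$ run in this order, with one component $\mathsf A$ inserted between two consecutive words. At $\alpha=1/2$ they act as follows.

- $\mathsf P$ applies $\mathbf G$.
- $\mathsf L_i$ translates $\mathbf w$ by $\mathbf c_i-\mathbf c_{i-1}$. Before its translation, $\mathsf L_1$ applies $\epsilon\mathbf G^{-1}$.
- $\mathsf P'$ translates $\mathbf w$ by $-\mathbf c_M$ and then multiplies it by $\mathbf D'$.
- $\mathsf A$ halves $\mathbf w$ and sets $\mathbf w'$ to $\mathbf 0$.

If $\mathsf A$ directly follows $\mathsf L_i$, the epoch is $(\mathbf w,\mathbf w')\mapsto(\mathbf D\mathbf w+\mathbf d^{(i)},\mathbf 0)$. If $\mathsf A$ directly follows $\mathsf P$, we call the epoch a *test*. A test is a linear map with kernel $\Lambda\times\{\mathbf 0\}$.

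Add two more coordinates $y_1,y_2$. Only $\mathsf A$ has curvature in them, equal to $\lambda_1=1$ and $\lambda_2=1/2$. The words $\mathsf P$, $\mathsf L_1$ and $\mathsf P'$ translate $y_r$ by $-\alpha(1-\lambda_r/2)$, $\alpha$ and $-\alpha\lambda_r/2$, respectively.

All translations sum to zero, and $\mathsf A$ has a positive definite Hessian. So this is a rational program with $L=2$.

**Zeros of the floor.** Let $\tau_k$ indicate that $\pi_k$ is a test. For every $\alpha$, a legal epoch acts by
$$y_r\mapsto(1-\lambda_r\alpha)y_r+\lambda_r\alpha^2(\tau-\lambda_r/2).$$
The final values are therefore
$$y_r=\lambda_r\alpha\Big(\alpha\sum_k(1-\lambda_r\alpha)^{k-1}\tau_k-\frac12\Big).$$
We have $(1-\alpha/2)^{k-1}>(1-\alpha)^{k-1}$ for $k\ge2$. So both values vanish exactly when $\pi_1$ is the only test and $\alpha=1/2$. In that case, the remaining coordinates vanish exactly when the letters $\pi_2,\pi_3,\dots$ produce a point of $\Lambda$.

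Hence $R^\circ$ has a zero in $(0,1/2]$ if and only if a tiling exists. Apply Lemma 2. It produces, computably, a rational instance with $L=2$ whose floor has the same zeros.

**This instance has $\delta>0$.** Suppose a control has integral zero. By Lemma 2 it mixes only legal permutations. Its $y_r$-coordinates are then $\lambda_r(\tau(t)-\lambda_r/2)$ for a single function $\tau(t)\in[0,1]$, and
$$\int_0^\infty e^{-t}\tau(t)\,dt=\int_0^\infty e^{-t/2}\tau(t)\,dt=\frac12 .$$
The first equality forces $\tau=0$ almost everywhere, which contradicts the second.

If a tiling exists, Lemma 1(a) gives $E(K)=e^{-\Omega(K)}$. If none exists, Theorem 1 gives $E(K)=\Theta(\ell_K)$. An algorithm distinguishing these cases would decide the tiling problem. ∎
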